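# THE COST OF SEQUENTIAL IMPUTATION IN THE DIRICHLET–BINOMIAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ binomial counts with $l$ trials each, generated from a Dirichlet process mixture whose characteristic measure $\alpha$ is a multiple of a beta distribution. We ask how many imputations are needed to approximate the joint posterior of the $n$ success probabilities by a *forward scheme*, that is, by any algorithm that reads the data in order and never revises an imputed value. When $l\to\infty$ and $l=o(\log n)$, the answer is $n\exp\{(\kappa(\alpha)+o(1))l^2\}$, where $\kappa(\alpha)$ is given by a minimum problem of logarithmic potential theory. For the Jeffreys shape with total mass $c$, $\kappa=\log 2-1/2+1/(4c)$. Sequential imputation with resampling at times $2,4,8,\dots$ attains this cost, and for fixed $l$ its cost is linear in $n$. In the range $l=n^{o(1)}$, a forward scheme of polynomial cost exists if and only if $l=O(\sqrt{\log n})$. If only cluster labels are imputed, the constant becomes $\kappa(2\alpha)$, provided that $l^2$ is at most an explicit multiple of $\log n$.

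*Key words and phrases.* Collapsing, Dirichlet process, Hankel determinant, logarithmic energy, particle filter, sequential imputation.

## 1. Introduction

A hierarchical model is often easy to analyze once its latent variables are known. The computational problem is then to draw these variables from their posterior distribution. We study this problem for the model of Berry and Christensen (1979) and Liu (1996):

1. $F$ is a Dirichlet process $\mathscr D(\alpha)$ on $[0,1]$ [Ferguson (1973)], with $\alpha=c\,\mathrm{Beta}(a,b)$ for fixed $a,b,c>0$.
2. Given $F$, the variables $\zeta_1,\dots,\zeta_n$ are independent with law $F$.
3. Given these, the observed counts $y_i\sim\mathrm{Bin}(l,\zeta_i)$ are independent.

Throughout, the data are assumed to be generated by this model.

Liu (1996) computed the posterior by the sequential imputation method of Kong, Liu and Wong (1994), which fills in the $\zeta_i$ one at a time and corrects by importance weights. He observed that the weights behave better when $c$ is large, and he left open how the method compares with its competitors and its collapsed variants. Liu and Chen (1995) added resampling to sequential imputation. MacEachern, Clyde and Liu (1999) proposed to impute only the clustering of the $\zeta_i$. Fearnhead (2004) and Carvalho, Lopes, Polson and Taddy (2010) developed these ideas into particle filters for mixtures.

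The cost of such algorithms has been disputed. Chopin et al. (2010) argue that the number of particles must grow with $n$, possibly exponentially. The general theory does not settle the matter. Central limit theorems [Chopin (2004), Del Moral (2004)] keep the data fixed. The finite-sample bounds of Marion, Mathews and Schmidler (2023) and Le Fay, Chopin and Vihola (2026) rely on Markov moves that mix, and sequential imputation makes no such moves. Chatterjee and Diaconis (2018) determine the sample size for a given importance sampler, but not the best cost over all ways of proposing, pruning and resampling. We know of no published matching bounds for this last problem.

We solve it here on the logarithmic scale. Put $L(x,x')=\log(1/|x-x'|)$ and

$$
\mathcal I(\alpha)=\inf_g\Big\{\frac12\int g^2\,d\alpha+\iint L(x,x')g(x)g(x')\,\alpha(dx)\alpha(dx')\Big\},\qquad \kappa(\alpha)=\frac{\mathcal I(\alpha)-1}{2},\tag{1}
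$$

where $g\ge0$ and $\int g\,d\alpha=1$. If $l\to\infty$ and $l=o(\log n)$, the least number of imputations with which a forward scheme can approximate the posterior of $(\zeta_1,\dots,\zeta_n)$ is

$$
n\exp\{(\kappa(\alpha)+o(1))\,l^2\}.\tag{2}
$$

The lower bound allows arbitrary proposals, weights and resampling rules.

Formula (2) is a ratio of two volumes. The counts depend on $F$ only through its first $l$ moments. After $t$ steps, with $t$ large, the counts locate these moments in a set of volume about $t^{-l/2}e^{-l^2/2}$. An imputed vector commits to a set of volume about $t^{-l/2}e^{-\mathcal I(\alpha)l^2/2}$. A forward scheme must carry enough vectors to cover the first set by sets of the second kind. The main difficulty is to show that the second volume is never much smaller than stated, even for small $t$, when most of the relevant atoms of $F$ have not yet appeared.

Section 2 states the volume estimates. Section 3 derives (2), the threshold $l\asymp\sqrt{\log n}$ for polynomial cost, and the gain from collapsing. Section 4 discusses the prior and the scope of the results. The longer proofs are in the Appendix.

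## 2. Some results on the moments of a Dirichlet process

Fix $\delta>0$. Constants $C,C_0$ depend only on $\alpha$ and $\delta$. Constants $K$ may also depend on a probability $\varepsilon$. The values of $C$ and $K$ may change from line to line.

**Proposition 1 (The constant).** *We have $\kappa(\alpha)\ge\log2-1/2+1/(4c)$, with equality when $a=b=1/2$. For $q>1$,*

$$\kappa(\alpha)-\kappa(q\alpha)\ge(1-1/q)/(4c).$$

**Proof.** Write (1) in terms of the probability measure $\mu=g\alpha$. The first term is $\frac12\int(d\mu/d\alpha)^2d\alpha$. It is at least $1/(2c)$, with equality for $\mu=\alpha/c$, and it is divided by $q$ when $\alpha$ is replaced by $q\alpha$. The second term is the logarithmic energy of $\mu$. It is at least $\log4$, with equality for $\mu=\mathrm{Beta}(1/2,1/2)$ [Saff and Totik (1997)]. □

We consider two types of complete data, indexed by $r$. For $r=1$, let $X_t^{(1)}=(y_{1:t},\zeta_{1:t})$. For $r=2$, let $X_t^{(2)}$ consist of $y_{1:t}$ and the partition of $\{1,\dots,t\}$ defined by ties among the $\zeta_i$. For $d\ge1$, put

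$$
v(x)=(x,\dots,x^d)^{\mathsf T},\qquad m=\int v\,dF,\qquad S(F)=\int\{vv^{\mathsf T}+(r-1)v'v'^{\mathsf T}\}\,dF .
$$

We write $\|x\|_S^2=x^{\mathsf T}S^{-1}x$.

Let $\rho(m\mid\mathcal Y)$ be the conditional Lebesgue density of $m$ given $\mathcal Y$, evaluated at the true $m$. A prior density exists, because the masses of $d+1$ distinct atoms, with their sum fixed, map affinely and injectively to $m$. A density given $X_t^{(1)}$ also exists, because a posterior draw of $F$ is a convex combination that gives positive weight to an independent prior draw. Conditioning on discrete variables preserves the existence of a density.

**Theorem 1 (Determinants).** *For $r=1,2$, with probability tending to one as $d\to\infty$,*

$$S(F)\succeq e^{-Cd}I\quad\text{and}\quad\det S(F)\le\exp\{-(\mathcal I(r\alpha)-\delta)d^2\}.$$

The proof leads to an energy problem with a density constraint, as in the theory of discrete orthogonal polynomials [Rakhmanov (1996), Dragnev and Saff (1997)]. The quadratic term in (1) arises because placing more nodes in a region forces the use of lighter atoms there.

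For $r=1$, let $\hat\zeta_i=\zeta_i$. For $r=2$, let $\hat\zeta_i$ be the pooled proportion of successes in the cluster of $i$ at time $t$. Let $\hat F_t$ be the empirical law of $\hat\zeta_1,\dots,\hat\zeta_t$, and put $\bar m_t=\int v\,d\hat F_t$ and $S_t=S(\hat F_t)$. Both are functions of $X_t^{(r)}$.

**Theorem 2 (Complete data).** *Let $r\in\{1,2\}$.*

(a) *There is $C_0$ such that, if $d\to\infty$ and $t\ge e^{C_0d}$, then with probability tending to one, uniformly in $l$, we have $\|\bar m_t-m\|_{S_t}\le d/\sqrt t$ and*

$$S_t\succeq e^{-C_0d}I,\qquad\det S_t\le\exp\{-(\mathcal I(r\alpha)-\delta)d^2\}.\tag{3}$$

(b) *For each $\varepsilon>0$ there are $K$ and an event $\Omega$ with $P(\Omega)\ge1-\varepsilon$ such that, for all $d,l,t\ge1$ and $0<\theta\le1$,*

$$
P\Big(\Omega\cap\big\{\rho(m\mid X_t^{(r)})>K\theta^{-3/2}\,l^{(r-1)d}\,t^{d/2}e^{(\mathcal I(r\alpha)/2+\delta)d^2}\big\}\Big)\le(2+c)\theta,
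$$

*provided that $t\ge Ke^{Cd}$ when $r=2$.*

**Theorem 3 (Observed data).** *Let $d=l$.*

(a) *For all $l\ge1$, $t\ge0$ and $0<\theta\le1$,*

$$P\big\{\rho(m\mid y_{1:t})<C^{-1}\theta^2(t\vee1)^{l/2}e^{(1/2-\delta)l^2}\big\}\le2\theta .$$

(b) *There is an auxiliary random element $U$ such that, if $l\to\infty$ and $t\ge e^{Cl}$,*

$$P\big\{\rho(m\mid y_{1:t},U)\le t^{l/2}e^{(1/2+\delta)l^2}\big\}\to1.$$

These three theorems are proved in the Appendix.

## 3. The cost of nonparametric Bayesian computation

### 3.1. Forward schemes and the main results

Write $X_t^{(r)}=(y_{1:t},z_{1:t})$, so that $z_{1:t}$ is a vector if $r=1$ and a partition if $r=2$. Let $y=y_{1:n}$, $z=z_{1:n}$, $Z=P(y)$ and $\pi(\varphi)=\mathbb E\{\varphi(y,z)\mid y\}$.

A *forward scheme of type $r$* produces finite lists $\mathcal L_1,\dots,\mathcal L_n$ subject to two rules.

(A) $\mathcal L_t$ is a list of candidate values of $z_{1:t}$. It depends only on $y_{1:t}$, on $(n,l,\alpha)$ and on independent random numbers.

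(B) Each member of $\mathcal L_{t+1}$ extends a member of $\mathcal L_t$.

The scheme returns a probability measure $\hat\pi$ on $\mathcal L_n$. Its *work* and its *error* are

$$\sum_{t=1}^n\mathbb E|\mathcal L_t|\qquad\text{and}\qquad\sup_{0\le\varphi\le1}\mathbb E|\hat\pi(\varphi)-\pi(\varphi)|.$$

It is *properly weighted* if it also returns $\hat Z\ge0$ with $\mathbb E\{\hat Z\hat\pi(\varphi)\mid y\}=Z\pi(\varphi)$ for all such $\varphi$. We say that a sequence of schemes *fails* if its error tends to one and, when the schemes are properly weighted, $\hat Z/Z\to0$ in probability.

Our upper bounds use sequential imputation in stages. Choose times $0=t_0<\dots<t_J=n$ and sizes $N_1,\dots,N_J$. In stage $j$, draw $N_j$ parents independently from the particles of stage $j-1$, with probabilities proportional to their weights. In stage 1 the parents are empty. Extend each parent independently by drawing $X_i^{(r)}$ from its conditional law given $(X_{i-1}^{(r)},y_i)$, for $t_{j-1}<i\le t_j$. Give it the weight

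$$w_j=\prod_{t_{j-1}<i\le t_j}P(y_i\mid X_{i-1}^{(r)}).$$

Let $\hat\pi$ be the weighted empirical law after stage $J$, and let $\hat Z$ be the product of the $J$ average weights. The draws and weights are those of Liu (1996) for $r=1$ and of MacEachern, Clyde and Liu (1999) for $r=2$. We call the scheme *dyadic* if $t_j=\min(2^j,n)$ for $1\le j\le J=\lceil\log_2n\rceil$.

**Theorem 4 (Optimal cost).** *Let $\varepsilon,\delta>0$.*

(a) *There is $K$ such that, for all $n\ge2$ and $l\ge1$, a dyadic scheme of type 1 has error at most $\varepsilon$, satisfies $\mathbb E|\hat Z/Z-1|\le\varepsilon$, and has work at most $Kn\,e^{(\kappa(\alpha)+\delta)l^2}$.*

(b) *If $l\to\infty$ and $l=o(\log n)$, every sequence of forward schemes of type 1 with work at most $n\,e^{(\kappa(\alpha)-\delta)l^2}$ fails.*

Fix $\varepsilon\in(0,1)$, and let $W_r$ be the infimum of the work of type $r$ schemes with error at most $\varepsilon$. Theorem 4 says that $W_1$ satisfies (2). For fixed $l$ it gives $n\le W_1=O(n)$.

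**Theorem 5 (Threshold).** *If $l\to\infty$ and $\log l=o(\log n)$, then*

$$\log(W_1/n)\asymp\min(l,\log n)^2.$$

*Hence, among sequences with $\log l=o(\log n)$, $W_1$ is bounded by a power of $n$ if and only if $l=O(\sqrt{\log n})$. If $l^2\sim\beta\log n$ with $0<\beta<\infty$, then $W_1=n^{1+\beta\kappa(\alpha)+o(1)}$.*

**Theorem 6 (Collapsing).** *For schemes of type 2, Theorem 4(a) holds with work at most*

$$K\big\{n\,e^{(\kappa(2\alpha)+\delta)l^2}+e^{(\kappa(\alpha)+\delta)l^2}\big\},$$

*and Theorem 4(b) holds with $\kappa(2\alpha)$ in place of $\kappa(\alpha)$. In particular, if $l\to\infty$ and $\{\kappa(\alpha)-\kappa(2\alpha)\}l^2\le\log n$, then*

$$W_2=n\exp\{(\kappa(2\alpha)+o(1))l^2\}.$$

### 3.2. Upper bounds

We drop the superscript $r$ where it is clear. With $s=t_{j-1}$ and $t=t_j$, define

$$R_j=\frac{w_j\,P(y_{t+1:n}\mid X_t)}{P(y_{s+1:n}\mid y_{1:s})}.$$

The next lemma combines the standard martingale decomposition of a particle system [Del Moral (2004)] with a truncation like that of Chatterjee and Diaconis (2018).

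**Lemma 1.** *Let $\varepsilon_j,B_j>0$ and $N_j\ge B_j\varepsilon_j^{-3}$. Let $\mathcal B=\{R_j\le B_j\text{ for all }j\}$. Then the error and $\mathbb E|\hat Z/Z-1|$ are both at most $4P(\mathcal B^c)+8\sum_j\varepsilon_j$, where $P(\mathcal B^c)$ is computed under the joint law of the true $(y,z)$.*

**Proof.** Condition on $y$. Let $\bar Z_j$ be the product of the first $j$ average weights, divided by $P(y_{1:t_j})$, with $\bar Z_0=1$. For $0\le\psi\le1$, put $\psi_j=\mathbb E(\psi\mid X_{t_j},y)$, $M_0=\pi(\psi)$ and

$$M_j=\frac{\bar Z_{j-1}}{N_j}\sum R_j\psi_j ,$$

where the sum runs over the particles of stage $j$. When a parent $X_s$ is extended, the mean of $w_jP(y_{t+1:n}\mid X_t)\psi_j$ is $P(y_{s+1:n}\mid X_s)\psi_{j-1}$. Averaging over the choice of parent shows that $(M_j)$ is a martingale. It ends at $\Gamma(\psi)=(\hat Z/Z)\hat\pi(\psi)$, so the scheme is properly weighted. The same argument with $n$ replaced by $t_j$ gives $\mathbb E\bar Z_j=1$.

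Take $\psi=\varphi1_{\mathcal B}$. Then $R_j\psi_j\le B_j$. The particles of stage $j$ are conditionally independent given the earlier stages, so the conditional variance of $M_j$ is at most $\bar Z_{j-1}B_jM_{j-1}/N_j$. Hence

$$\sum_j1\{\bar Z_{j-1}\le1/\varepsilon_j\}(M_j-M_{j-1})$$

has second moment at most $\sum\varepsilon_j^2$. By Markov's inequality, it equals $\Gamma(\psi)-\pi(\psi)$ except with probability $\sum\varepsilon_j$. Since $\Gamma(\varphi)\ge\Gamma(\psi)\ge0$, averaging over $y$ gives

$$\mathbb E\{\pi(\varphi)-\Gamma(\varphi)\}_+\le P(\mathcal B^c)+2\sum\varepsilon_j .$$

By unbiasedness, $\mathbb E|\Gamma(\varphi)-\pi(\varphi)|$ is twice the left side. Finally, $|\hat\pi(\varphi)-\Gamma(\varphi)|\le|\Gamma(1)-1|$. □

**Proof of the upper bounds in Theorems 4 and 6.** Take $d=l$. The law $p$ of a count given $F$ is a function of $m$. Two applications of Bayes' formula give

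$$
R_j=\Bigg\{\prod_{s<i\le t}\frac{P(y_i\mid X_{i-1})}{p(y_i)}\Bigg\}\cdot\frac{\rho(m\mid y)}{\rho(m\mid X_t,y_{t+1:n})}\cdot\frac{\rho(m\mid X_t)}{\rho(m\mid y_{1:s})}.\tag{4}
$$

The first factor has mean one, by successive conditioning on $(F,X_{i-1})$. The second has mean at most one, by conditioning on $(X_t,y_{t+1:n})$.

Assume $\varepsilon\le1$ and put $\varepsilon_j=\varepsilon2^{-\min(j,J-j)/20}$, so that $\sum\varepsilon_j\le60\varepsilon$. By Markov's inequality, each of the first two factors exceeds $1/\varepsilon_j$ with probability at most $\varepsilon_j$. To the third factor, apply Theorems 2(b) and 3(a) with $\theta=\varepsilon_j$. Since $t\le2(s\vee1)$, the powers of $t$ and $s$ cancel up to a factor $2^{l/2}$.

If $r=2$ and $t_j<Ke^{Cl}$, call stage $j$ *early*. For an early stage we use Theorem 2(b) with $r=1$ instead. This costs one more factor $1/\varepsilon_j$, because $\rho(m\mid X_t^{(2)})/\rho(m\mid X_t^{(1)})$ has mean at most one.

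Let $\kappa_j=\kappa(\alpha)$ for early stages and $\kappa_j=\kappa(r\alpha)$ otherwise. Outside an event of probability $2\varepsilon+(7+c)\sum\varepsilon_j$, we obtain

$$R_j\le B_j:=K\varepsilon_j^{-7}e^{(\kappa_j+3\delta)l^2}\qquad\text{for all }j.$$

Lemma 1 now bounds both errors by $C\varepsilon$ if we take

$$N_j=\big\lceil K\,2^{\min(j,J-j)/2}e^{(\kappa_j+3\delta)l^2}\big\rceil .$$

The work is at most $\sum2^jN_j$. Since $\sum_{j\le J}2^j2^{(J-j)/2}\le7n$, the stages that are not early contribute at most $Kne^{(\kappa(r\alpha)+3\delta)l^2}$. The early stages contribute at most $Ke^{Cl}e^{(\kappa(\alpha)+3\delta)l^2}$. Rescaling $\varepsilon$ and $\delta$ completes the proof. □

**Proof of the upper bound in Theorem 5.** By Theorem 4(a), it is enough to show that $W_1\le\exp(K\log^2n)$ for $l\le n$. Use a single stage. With $X=X_n^{(2)}$,

$$R_1=\Bigg\{\prod_{i\le n}\frac{P(y_i\mid X^{(1)}_{i-1})}{p(y_i)}\Bigg\}\cdot\frac{P(X\mid y)}{P(X\mid y,F)}\cdot\frac{P(X\mid F)}{P(X)}.$$

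The first two factors have mean at most one. Let $V$ list the size and the total number of successes of each cluster. This statistic of $X$ is sufficient for $F$, so the third factor is $P(V\mid F)/P(V)\le1/P(V)$.

The mean number of clusters is at most $1+c\log n$. With probability at least $1-\varepsilon$, there are thus at most $k=(1+c\log n)/\varepsilon$ clusters, which leaves at most $n^{4k}$ values of $V$. Therefore $R_1\le\varepsilon^{-3}n^{4k}$ with probability at least $1-4\varepsilon$. Apply Lemma 1 and rescale $\varepsilon$. □

### 3.3. Lower bounds

**Lemma 2 (Covering).** *Let $d\to\infty$, $d\le l$ and $e^{C_0d}\le t\le ne^{-C_0d}$. Let $\mathcal Y$ include $y_{1:t}$, with $(m,\mathcal Y)$ independent of the scheme's random numbers, and suppose that*

$$P\{\rho(m\mid\mathcal Y)\le t^{d/2}e^{\gamma d^2}\}\to1 .$$

*Then forward schemes of type $r$ with $\mathbb E|\mathcal L_t|\le\exp\{(\mathcal I(r\alpha)/2-\gamma-\delta)d^2\}$ fail.*

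**Proof.** Let $\hat m$ have coordinates $n^{-1}\sum_i\binom{y_i}{j}/\binom lj$, for $j\le d$. Given $F$, each is an unbiased estimate of $m_j$ with variance at most $1/n$. So $|\hat m-m|\le d/\sqrt n$ with probability at least $1-1/d$. On this event, $\|\hat m-m\|_S\le d/\sqrt t$ for every $S\succeq e^{-C_0d}I$.

Call a candidate $z$ *good* if the quantities $\bar m_t$ and $S_t$ computed from it satisfy (3) and $\|\hat m-\bar m_t\|_{S_t}\le2d/\sqrt t$. Let $\varphi(y,z)$ be the indicator of this property. By Theorem 2(a), $\mathbb E\pi(\varphi)\to1$.

Let $A$ be the union of the ellipsoids $\{x:\|x-\bar m_t\|_{S_t}\le3d/\sqrt t\}$ over those members of $\mathcal L_t$ that satisfy (3). Then

$$\mathrm{vol}(A)\le|\mathcal L_t|\,(6d)^dt^{-d/2}e^{-(\mathcal I(r\alpha)-\delta)d^2/2}.$$

By rule (A), the set $A$ is conditionally independent of $m$ given $\mathcal Y$. Hence

$$P(m\in A)\le o(1)+t^{d/2}e^{\gamma d^2}\,\mathbb E\,\mathrm{vol}(A)\to0 .$$

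By rule (B), if $\mathcal L_n$ has a good member and $|\hat m-m|\le d/\sqrt n$, then $m\in A$. Thus $P\{\hat\pi(\varphi)=0\}\to1$, and the error tends to one.

When $\hat\pi(\varphi)=0$, we have $\hat Z/Z=(\hat Z/Z)\hat\pi(1-\varphi)$. For a properly weighted scheme, the right side has mean $1-\mathbb E\pi(\varphi)\to0$. □

**Proof of the lower bounds in Theorems 4–6.** Let $T=\lfloor ne^{-C_0d}\rfloor\ge1$. A scheme with work $W$ has some $t\in[T/2,T]$ at which

$$\mathbb E|\mathcal L_t|\le4e^{C_0d}W/n.\tag{5}$$

For Theorems 4 and 6, take $d=l$. Since $l=o(\log n)$, we have $t\ge e^{Cl}$ eventually, for any $C$. By Theorem 3(b), Lemma 2 applies with $\mathcal Y=(y_{1:t},U)$ and $\gamma=1/2+\delta$. By (5), schemes with $W\le ne^{(\kappa(r\alpha)-3\delta)l^2}$ fail, and $\delta$ is arbitrary.

For Theorem 5, take $r=1$, $\delta=1/(64c)$ and $d=\min(l,\lfloor\eta\log n\rfloor)$. Choose $\eta>0$, depending only on $\alpha$, so small that the restrictions on $t$ in Theorem 2 hold eventually. Note that $\log l=o(d)$.

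Now let $\mathcal Y=X_t^{(2)}$, which reveals the true partition. Since $\varepsilon$ and $\theta$ in Theorem 2(b) are arbitrary, the hypothesis of Lemma 2 holds with $\gamma=\mathcal I(2\alpha)/2+2\delta$. By Proposition 1,

$$\mathcal I(\alpha)/2-\gamma-\delta\ge1/(8c)-3\delta=5/(64c).$$

By (5), schemes with $W\le ne^{d^2/(16c)}$ fail. This proves the order of $\log(W_1/n)$. The remaining claims follow from it and from Theorem 4, passing to subsequences where needed. □

## 4. Consequences and scope

### 4.1. The prior and the effect of collapsing

By Proposition 1, $\kappa$ decreases strictly in $c$, but never below $\log2-1/2\approx0.193$. For a given $c$, no beta shape has a smaller exponent than the Jeffreys shape. For the uniform shape, taking $g=1/c$ in (1) gives

$$\log2-\frac12+\frac1{4c}\le\kappa(\alpha)\le\frac14+\frac1{4c}.$$

This agrees qualitatively with the thumbtack analysis of Liu (1996), where the variability of the weights fell steeply between $c=0.1$ and $c=1$ and then leveled off. That example has $n=320$ and $l=9$ and uses no resampling, so our asymptotics make no numerical prediction for it.

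In the range of Theorem 6, integrating out the cluster locations changes the exponent exactly as doubling $c$ would. The reason is that each observed cluster then has two free coordinates, its mass and its location, instead of one. The work is reduced by a factor of at least $\exp\{(1-o(1))l^2/(8c)\}$, and this is the exact rate for the Jeffreys shape.

### 4.2. Gibbs sampling and open questions

Without data, the Gibbs sampler moves on a time scale of $n^2$ updates. See Theorem 6 of Liu (1996) and, for finite mixtures, Ascolani, Manildo and Zanella (2025). When $l^2\sim\beta\log n$, the best type 1 forward scheme uses fewer than $n^2$ imputations if $\beta<1/\kappa(\alpha)$, and more if $\beta>1/\kappa(\alpha)$. We prove nothing here about the Gibbs sampler itself.

Our lower bounds concern the joint posterior of the imputed variables, and the likelihood estimates of properly weighted schemes. They do not cover algorithms that look ahead, reorder the data or revise earlier imputations. For $\sqrt{\log n}\ll l=n^{o(1)}$, they show that some such device is necessary if the $\zeta_i$ are to be imputed at polynomial cost. The exact constant for $l$ of order $\log n$ or more remains open, as does the optimal collapsed cost outside the range of Theorem 6.

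## APPENDIX

**A series representation.** Write $F=G/\|G\|$, where $G$ is a gamma process with shape $\alpha$ and $\|G\|$ is its total mass. The masses and locations $(\sigma,\xi)$ of its atoms form a Poisson process with intensity $\sigma^{-1}e^{-\sigma}d\sigma\,\alpha(d\xi)$. Given $G$, let $(\tau_i,\zeta_i)$, $\tau_1<\tau_2<\cdots$, be the points of a Poisson process with intensity $d\tau\,G(d\zeta)$. The $\zeta_i$ are then a sample from $F$.

Mark each atom by the time $\tau$ at which it is first hit, and put $u=\log(1+\tau)$ and $E=\sigma(1+\tau)$. The marked intensity is

$$e^{-\sigma(1+\tau)}d\sigma\,d\tau\,\alpha(d\xi)=e^{-E}dE\,du\,\alpha(d\xi).$$

Ordering the atoms by first appearance gives the series of Bondesson (1982):

$$G=\sum_k\sigma_k\delta_{\xi_k},\qquad\sigma_k=E_ke^{-u_k}.$$

Here $(u_k)$ is a Poisson process of rate $c$, the $\xi_k$ are $\mathrm{Beta}(a,b)$, the $E_k$ are standard exponential, and all are independent.

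For an interval $I$, let $N(x,I)=\#\{k:u_k\le x,\ \xi_k\in I\}$. By the strong law and the Glivenko–Cantelli theorem, almost surely

$$\sup_{x'\le x}\sup_I|N(x',I)-x'\alpha(I)|=o(x).\tag{6}$$

Let $\ell_1,\dots,\ell_{d+1}$ be the Lagrange polynomials for the nodes $\xi_1,\dots,\xi_{d+1}$, and let $|\ell_k|$ be the sum of the absolute values of the coefficients. With probability tending to one as $d\to\infty$,

$$|\ell_k|,\quad e^{u_k},\quad1/\sigma_k,\quad\|G\|\ \le\ e^{Cd}\qquad\text{for all }k\le d+1.\tag{7}$$

Only the first bound needs comment. We have $|\ell_k|\le2^d\prod_{i\ne k}|\xi_k-\xi_i|^{-1}$, and $\sup_x\mathbb E|\xi_1-x|^{-q}<\infty$ for $0<q<\min(a,b,1)$. Conditioning on $\xi_k$ gives $\mathbb E|\ell_k|^q\le C^d$. Markov's inequality and a union bound finish the argument.

**Proof of Theorem 1.** For $h\in\mathbb R^d$, the polynomial $f=h^{\mathsf T}v$ equals $\sum_{k\le d+1}f(\xi_k)\ell_k$. By (7), $|h|^2\le e^{Cd}\int f^2dF$. This is the first claim.

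For the second, the Cauchy–Binet formula gives

$$\det S(F)=\|G\|^{-d}\sum_{\mathcal S}\Delta_{\mathcal S}^2\prod_{(k,i)\in\mathcal S}\sigma_k .$$

Here $\mathcal S$ runs over sets of $d$ pairs $(k,i)$ with $0\le i<r$, and $\Delta_{\mathcal S}$ is the determinant with columns $v^{(i)}(\xi_k)$.

Let $x_1,\dots,x_d$ be the locations of the members of $\mathcal S$. Up to sign, $\Delta_{\mathcal S}$ is a partial derivative of $\prod x_j\prod_{i<j}(x_j-x_i)$ of order at most one in each variable. Cauchy's estimate on a polydisc of radius $1/d$ yields

$$\Delta_{\mathcal S}^2\le\exp\Big\{O(d\log d)-\sum_{i\ne j}L_{1/d}(x_i,x_j)\Big\},\qquad L_\eta(x,x')=\log\frac{1+2\eta}{|x-x'|+2\eta}.$$

The kernels $L_\eta$ are continuous and nonnegative, and they increase to $L$ as $\eta\downarrow0$. Put

$$H(\mathcal S)=\sum_{(k,i)\in\mathcal S}u_k+\sum_{i\ne j}L_{1/d}(x_i,x_j).$$

We claim that $\liminf d^{-2}\inf_{\mathcal S}H(\mathcal S)\ge\mathcal I(r\alpha)$ almost surely. Suppose that $H(\mathcal S_d)/d^2$ has a finite limit along a subsequence. The probability measures $d^{-1}\sum_{\mathcal S_d}\delta_{(u_k/d,\xi_k)}$ then have bounded first moments, so a further subsequence converges weakly to a probability measure $\omega(d\lambda,dx)$.

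By (6), $\omega\le d\lambda\times r\alpha$. Write its second marginal as $\mu=g\cdot r\alpha$. A function on $[0,\infty)$ with values in $[0,1]$ and integral $g$ has first moment at least $g^2/2$. By lower semicontinuity and monotone convergence, the limit of $H(\mathcal S_d)/d^2$ is therefore at least

$$\int\lambda\,d\omega+\iint L\,d\mu\,d\mu\ \ge\ \frac12\int g^2d(r\alpha)+\iint L\,d\mu\,d\mu\ \ge\ \mathcal I(r\alpha).$$

This proves the claim. Finally, for $0<\eta<1$,

$$\sum_{\mathcal S}e^{-H(\mathcal S)}\prod_{\mathcal S}E_k\le e^{-(1-\eta)\inf H}\prod_k(1+E_ke^{-\eta u_k})^r .$$

The product is almost surely finite and does not depend on $d$. Let $\eta\downarrow0$. □

**Proof of Theorem 2(a).** Let $n_k$ be the number of hits of atom $k$ among $\zeta_{1:t}$. If $r=2$, then given $\zeta_{1:t}$ the errors of the pooled proportions are independent across clusters, with mean zero and variances at most $1/n_k$. Thus

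$$\mathbb E\,t^{-1}\sum_{i\le t}(\hat\zeta_i-\zeta_i)^2\le(1+c\log t)/t .$$

For both values of $r$, Taylor's formula and Chebyshev's inequality now give

$$\bar m_t-m=Y+O_P\Big(\frac{d^3\log t}t\Big),\qquad\|S_t-S(F)\|=O_P\Big(d^4\sqrt{\frac{\log t}t}\Big),$$

where $Y=t^{-1}\sum_{i\le t}\{v(\zeta_i)-m+(\hat\zeta_i-\zeta_i)v'(\zeta_i)\}$.

The variance bound above gives $\mathbb E(YY^{\mathsf T}\mid F)\preceq S(F)/t$, so $\mathbb E\|Y\|^2_{S(F)}\le d/t$. By Theorem 1, $S(F)\succeq e^{-Cd}I$ with probability tending to one. If $C_0$ is large, it follows that $\frac12S(F)\preceq S_t\preceq2S(F)$ with probability tending to one, and that $\|\bar m_t-m\|_{S_t}=O_P(\sqrt{d/t})$. Theorem 1, with $\delta/2$ in place of $\delta$, gives (3). □

**Proof of Theorem 2(b).** We choose $d+1$ coordinates of the atoms and change variables from them to the moments.

*Step 1: the conditional law.* Put $u=\log(1+\tau_t)$, $s_k=e^u\sigma_k=E_ke^{u-u_k}$ and $T=e^u\|G\|$. Call atom $k$ *seen* if $u_k\le u$, and *unseen* otherwise.

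The variable $\|G\|$ is $\mathrm{Gamma}(c)$ and is independent of $(F,\zeta_{1:t})$. The variable $\tau_t\|G\|$ is a sum of $t$ further independent standard exponentials. So $T$ is $\mathrm{Gamma}(c+t)$ and is independent of $(\tau_t,F,\zeta_{1:t})$. By conjugacy, given $(\tau_t,\zeta_{1:t})$, the measure $e^uG=TF$ is a gamma process with shape $\alpha+\sum_{i\le t}\delta_{\zeta_i}$.

Consequently, given $\mathcal G=(X_t^{(r)},\tau_t)$, the following are independent.

- The masses $s_k$ of the seen atoms. These are $\mathrm{Gamma}(n_k)$, with densities at most $s^{-1/2}$.
- If $r=2$, the locations of the seen atoms. These are beta with parameter sum $a+b+ln_k$ [Lo (1984)], with densities at most $(a+b+ln_k)^{1/2}/\{\xi(1-\xi)\}$.
- The unseen atoms $(s_k,\xi_k)$. These form a Poisson process with intensity $s^{-1}e^{-s}\alpha'(\xi)\,ds\,d\xi$, where $\alpha'$ is the density of $\alpha$.

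Both density bounds follow from Stirling's inequalities.

*Step 2: change of variables.* Let $\Psi=T(1,m)$, with coordinates $\Psi_j=\sum_ks_k\xi_k^j$ for $0\le j\le d$. A *selection* assigns multiplicities $\nu_k\in\{0,1,2\}$ with $\sum\nu_k=d+1$. We require $\nu_k\le r$ for seen atoms, and allow at most one unseen atom with $\nu_k=1$. The *free coordinates* are $s_k$ when $\nu_k\ge1$, and also $\xi_k$ when $\nu_k=2$.

By the confluent Vandermonde formula, the absolute Jacobian of $\Psi$ in the free coordinates is

$$\prod_{\nu_k=2}s_k\ \prod_{k<k'}|\xi_k-\xi_{k'}|^{\nu_k\nu_{k'}} .$$

Define the *price* of a selection as the product of the conditional densities of its free coordinates, divided by this Jacobian. For an unseen atom, use $1/s_k$ in place of the density if $\nu_k=1$, and $\alpha'(\xi_k)/s_k$ if $\nu_k=2$.

Fix the multiplicities of the seen atoms. This fixes the numbers of unseen atoms of multiplicity one and two. For $B>0$ and any $\mathcal G$-measurable set $A'\subset\mathbb R^{d+1}$, we claim that

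$$P(\Psi\in A',\text{ some such selection has price}\le B\mid\mathcal G)\le(1+c)(d+1)!\,B\,\mathrm{vol}(A').\tag{8}$$

To see this, bound the indicator by a sum over tuples of distinct unseen atoms. The multivariate Mecke equation [Last and Penrose (2017), Theorem 4.4] expresses the mean of this sum as an integral against the product intensity, with the tuple added to an independent copy of the process.

Hold all variables other than the free coordinates fixed. The location of an unseen atom of multiplicity one is integrated last, against $\alpha$, which accounts for the factor $1+c$. Where the price is at most $B$, the integrand is at most $B$ times the Jacobian times $1\{\Psi\in A'\}$. Since $\Psi_j$ has degree at most $j+1$, Bézout's theorem shows that each value of $\Psi$ has at most $(d+1)!$ preimages with nonzero Jacobian. The area formula gives (8).

*Step 3: a cheap selection.* The kernel $L$ is square integrable for $\alpha\times\alpha$, so the functional in (1) is continuous on $L^2(\alpha)$. We may therefore choose a continuous $g>0$ on $[0,1]$, with $\int g\,d(r\alpha)=1$, whose value in the problem for $r\alpha$ is less than $\mathcal I(r\alpha)+\delta$.

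Give a seen atom $r$ *slots* at level $\lambda=u_k$. Give an unseen atom two slots at level $\lambda=2u_k-u$. Choose the $d+1$ slots with the smallest values of $\lambda/g(\xi_k)$, breaking ties by $k$. Let $\nu_k$ be the number of slots of atom $k$ that are chosen. At most one atom has only part of its slots chosen, so this is a selection.

The first $d+1$ atoms supply at least $d+1$ slots at levels not exceeding $2u_{d+1}$. Hence every chosen slot satisfies

$$u_k\le\lambda\le2u_{d+1}\max g/\min g.\tag{9}$$

Let $\tilde K$ denote an almost surely finite random variable that does not depend on $d$, $l$ or $t$; it may be enlarged as we go. By (9), the chosen atoms have $k\le Cd+\tilde K$, and the right side of (9) is at most $Cd+\tilde K$. Since $T/t\to1$ almost surely, we also have $e^u\ge t/\tilde K$ and $T\le\tilde Kt$ for all $t$.

If $r=2$, we consider only $t\ge\tilde Ke^{Cd}$, with constants so large that $u$ exceeds the right side of (9). All chosen atoms are then seen, and the selection is the one obtained by treating every atom as seen.

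We next bound the price. For a seen atom, $n_k=1+\Pi_k(s_k-E_k)$, where the $\Pi_k$ are independent unit Poisson processes. So $n_k\le Q_ks_k$, where

$$Q_k=\sup_{x\ge0}\frac{1+\Pi_k(x)}{E_k+x}$$

and $\mathbb E|\log Q_k|<\infty$. Thus a chosen slot contributes a power $s_k^{-1/2}$ to the bound on the price if its atom is seen, and a power $s_k^{-1}$ if it is unseen. By the definition of the levels, this is $e^{(\lambda-u)/2}$ in both cases, up to a power of $E_k$. Therefore

$$
\text{price}\le l^{(r-1)d}e^{-(d+1)u/2}\exp\Big\{\frac12\sum_{\rm chosen}\lambda+\frac12\sum_{k\ne k'}\nu_k\nu_{k'}L(\xi_k,\xi_{k'})+\sum_{k\le Cd+\tilde K}\Theta_k\Big\},\tag{10}
$$

where

$$\Theta_k=2|\log E_k|+|\log\alpha'(\xi_k)|+|\log\{\xi_k(1-\xi_k)\}|+|\log\{(a+b+1)Q_k\}|.$$

The $\Theta_k$ are independent, identically distributed and integrable, so the last sum in (10) is $O(d)$ almost surely.

*Step 4: uniformity in $t$.* Let $r=1$. The number of slots with level at most $x$ and location in $I$ is $N(x,I)$ if $x\le u$. If $x>u$, it is

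$$2N\big((x+u)/2,I\big)-N(u,I).$$

By (6), both expressions equal $x\alpha(I)+o(x)$, *uniformly in $u$*. The second free coordinate of an unseen atom thus compensates exactly for its higher price. For $r=2$, with every atom treated as seen, the count is $2x\alpha(I)+o(x)$.

The set $\{\lambda\le xg(\xi)\}$ has measure $x$ under $d\lambda\times r\alpha$, and its boundary is null. It follows that, almost surely, along every sequence $d\to\infty$ and every choice of admissible $t=t(d)$,

$$d^{-1}\sum_{\rm chosen}\delta_{(\lambda/d,\,\xi_k)}\ \Longrightarrow\ 1\{\lambda\le g(\xi)\}\,d\lambda\times r\alpha .$$

By (9) the supports are bounded, so $d^{-2}\sum\lambda\to\frac12\int g^2d(r\alpha)$.

Split $L=(L\wedge M)+(L-M)_+$. By weak convergence, the first part contributes at most $\iint L\,d\mu\,d\mu+o(1)$ to $d^{-2}\sum_{k\ne k'}\nu_k\nu_{k'}L$, where $\mu=g\cdot r\alpha$. The second part contributes at most

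$$4d^{-2}\sum_{k\ne k'\le Cd+\tilde K}\{L(\xi_k,\xi_{k'})-M\}_+ .$$

By the strong law for U-statistics, this converges to a limit that vanishes as $M\to\infty$.

For each fixed $d$, (9) shows that the expression in braces in (10) is bounded in $t$. Altogether, for all $d$, all $l$ and all admissible $t$,

$$\text{price}\le\tilde K\,l^{(r-1)d}\,t^{-(d+1)/2}e^{(\mathcal I(r\alpha)+\delta)d^2/2}.$$

*Step 5: conclusion.* Let $\Omega=\{\tilde K\le K_0\}$, with $K_0$ so large that $P(\Omega)\ge1-\varepsilon$. Let $\Omega_t=\{|T-c-t|\le\sqrt{t/\theta}\}$. By Chebyshev's inequality, $P(\Omega_t^c)\le(1+c)\theta$.

For a set $A\subset\mathbb R^d$ determined by $X_t^{(r)}$, put

$$A'=\{x(1,m'):m'\in A,\ 0<x\le K_0t,\ |x-c-t|\le\sqrt{t/\theta}\}.$$

Its volume is at most $2\sqrt{t/\theta}\,(K_0t)^d\,\mathrm{vol}(A)$. Sum (8) over the at most $3^{Cd+K_0}$ relevant multiplicity patterns of the seen atoms. Factors $e^{O(d\log d)}$ are absorbed into $Ke^{\delta d^2/2}$, and we get

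$$P(\Omega\cap\Omega_t\cap\{m\in A\})\le\theta^{-1/2}\Lambda\,\mathbb E\,\mathrm{vol}(A),\qquad\Lambda=Kl^{(r-1)d}t^{d/2}e^{(\mathcal I(r\alpha)/2+\delta)d^2}.$$

Take $A=\{\rho(\cdot\mid X_t^{(r)})>\theta^{-3/2}\Lambda\}$. Its volume is at most $\theta^{3/2}/\Lambda$, so the right side is at most $\theta$. □

**Proof of Theorem 3.** Write $p_i=P(y_1=i\mid F)$. We have

$$m_j=\sum_{i\ge j}p_i\binom ij\Big/\binom lj,$$

with coefficients in $[0,1]$. The map from $(p_1,\dots,p_l)$ to $m$ is triangular, with determinant $1/D_l$, where $D_l=\prod_j\binom lj$. The binary entropy function has integral $1/2$, so Stirling's formula gives $\log D_l=l^2/2+O(l\log l)$.

(a) Let $t\ge1$ and $2h^2=\log(2l/\theta)$. By Hoeffding's inequality, with probability at least $1-\theta$, each of $p_1,\dots,p_l$ is within $h/\sqrt t$ of its empirical frequency. Then $m$ lies in a set, determined by $y_{1:t}$, whose volume is

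$$(2h/\sqrt t)^l/D_l\ \le\ V:=2l^{1+l/2}\theta^{-1}t^{-l/2}/D_l .$$

Here we used $(2x)^{l/2}\le l^{l/2}e^x$. The part of this set on which the conditional density is below $\theta/V$ has conditional probability at most $\theta$. This proves the claim for $t\ge1$. For $t=0$, use the image of $[0,1]^l$ instead.

(b) We bound the marginal likelihood from below by a local integral, as in Clarke and Barron (1990). In this proof only, take the marks $u_k$ from an auxiliary arrival process that is independent of the data given $G$.

Let $U$ consist of all the pairs $(u_k,\xi_k)$, the masses $\sigma_k$ for $k>l+1$, and the sum $\sigma_1+\dots+\sigma_{l+1}$. Given $U$, the vector $(\sigma_1,\dots,\sigma_{l+1})$ has density proportional to $\exp(-\sum e^{u_k}\sigma_k)$ on a simplex, and $m$ is an injective affine function of it. Changing each moment by at most $t^{-1/2}$ changes $\sigma_k$ by at most $\|G\|\,|\ell_k|\,t^{-1/2}$. If $t\ge e^{Cl}$ with $C$ large, then (7) shows that, with probability tending to one,

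$$\rho(m'\mid U)\ge\tfrac12\rho(m\mid U)\qquad\text{whenever }\max_j|m'_j-m_j|\le t^{-1/2}.\tag{11}$$

Let $p_*=\min_{0\le i\le l}p_i$. For any interval $I$,

$$p_i\ge\frac{F(I)}{l+1}\exp\Big\{-l\sup_{\zeta\in I}\mathrm{KL}(i/l,\zeta)\Big\},$$

where $\mathrm{KL}$ is the Bernoulli relative entropy. For each $\eta>0$, a fixed finite family of intervals suffices to make the supremum at most $\eta$ for every value of $i/l$. Each of these intervals has positive $F$-mass. Hence $p_*=e^{-o(l)}$ almost surely.

Let $\mathcal Q$ be the set of $m'$ whose probabilities satisfy $|p_i'-p_i|\le p_*/(2l\sqrt t)$ for $1\le i\le l$. On $\mathcal Q$, the condition in (11) holds, $p_i'\ge p_i/2$ for all $i$, and $\sum_{i=0}^l(p_i-p_i')^2/p_i'\le1/t$.

Let $\bar\Lambda$ be the average over $\mathcal Q$ of the likelihood ratio $\prod_{j\le t}p'_{y_j}/p_{y_j}$. Jensen's inequality gives $\mathbb E(1/\bar\Lambda\mid G,U)\le(1+1/t)^t\le e$. By Bayes' formula and (11), with probability tending to one,

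$$\rho(m\mid y_{1:t},U)\le\frac2{\bar\Lambda\,\mathrm{vol}(\mathcal Q)}=\frac{2D_l}{\bar\Lambda}\Big(\frac{l\sqrt t}{p_*}\Big)^l=t^{l/2}e^{l^2/2+o_P(l^2)}.\qquad□$$
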